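\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{randomiep}{Random Affine Inverse Eigenvalue Problem}

\newcommand{\Sym}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eig}{\mathcal{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Note on Tractable Recovery for the Random Inverse Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an $n\times n$ real symmetric matrix from its spectrum and a random affine space containing it. For distinct eigenvalues, the solution is unique when this space has dimension less than $n$. The semidefinite programming guarantee of Candogan, Soh and Chandrasekaran reaches dimension about $\log n$. In this note we close the gap up to a constant factor. For every spectrum, with multiplicities $m_i$, we recover the matrix in polynomial time when the dimension is at most $c\sum_i\binom{m_i+1}{2}$. This bound is at least $cn$, and it is optimal up to the absolute constant $c$. We also prove that a single semidefinite relaxation of degree two is exact up to dimension $n/\mathrm{polylog}(n)$ when the eigenvalues are not too crowded.
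\end{abstract}

\section{Introduction}

In an affine inverse eigenvalue problem (IEP), one searches an affine space of real symmetric matrices for an element with given eigenvalues. Newton methods for this task converge from a sufficiently good starting point \cite{FNO}. Lift-and-projection methods decrease a nonconvex least-squares objective, but they need not reach a solution \cite{ChenChu,BWB}. Candogan, Soh and Chandrasekaran \cite{CSC} introduced semidefinite relaxations $\mathcal R_1\supseteq\mathcal R_2\supseteq\mathcal R_2^+$ of the problem. They proved a global recovery guarantee for $\mathcal R_1$ on random instances, and they examined the tighter relaxations numerically. More recently, Tang, Khoo, Lai and Lim \cite{TKLL} proved exactness of a related relaxation for quadratic optimization over matrices of fixed spectrum, provided that a linear term with a spectral gap dominates the objective. For random affine IEPs with distinct eigenvalues, the guarantee in \cite{CSC} is the strongest that we know of.

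To state the problem, give the space $\Sym^n$ of real symmetric matrices the trace inner product and its norm $\|\cdot\|$, and let $N=\binom{n+1}{2}$ be its dimension.

\begin{randomiep}
Fix $X^\star\in\Sym^n$ with spectrum $\Lambda=\{(\lambda_i,m_i)\}_{i=1}^q$, where the $\lambda_i$ are distinct and the $m_i$ are their multiplicities. Let $C_1,\dots,C_\ell$ be independent standard Gaussian vectors of $\Sym^n$, and let
\[
\eig=\{X\in\Sym^n:\ \Tr(C_kX)=\Tr(C_kX^\star),\ k=1,\dots,\ell\}.
\]
Given $\Lambda$ and $\eig$, find $X^\star$.
\end{randomiep}

The spectrum has to make up for $d=N-\ell=\dim\eig$ missing measurements, and we assume throughout that $d\geq1$. It can make up for at most
\[
\kappa=\sum_{i=1}^q\binom{m_i+1}{2}\ \geq\ n
\]
of them (Proposition~\ref{prop:count}). When the eigenvalues are distinct, so that $\kappa=n$, Proposition~3 of \cite{CSC} gives recovery with high probability for $\ell>N-H_n$, where $H_n=\sum_{j\le n}1/j\approx\log n$.

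We improve this result in two ways. Our main result, Theorem~\ref{thm:main}, is a polynomial-time algorithm that recovers $X^\star$ with high probability whenever
\begin{equation}\label{eq:main}
\ell\ \geq\ N-c\,\kappa .
\end{equation}
Here $c>0$ is an absolute constant, and nothing is assumed about the gaps or multiplicities of the eigenvalues. The admissible dimension of $\eig$ thus grows from logarithmic to at least linear in $n$, and it has the best possible order for every spectrum.

Our second result stays within the relaxations of \cite{CSC}. Let $\alpha_1\geq\dots\geq\alpha_n$ list the eigenvalues with multiplicity, and measure their crowding by
\[
M=\frac1n\,\#\Big\{(a,b):\ |\alpha_a-\alpha_b|\leq\frac{\alpha_1-\alpha_n}{n}\Big\}\ \geq\ 1 .
\]
Theorem~\ref{thm:sdp} shows that $\mathcal R_2^+$ is exact with high probability whenever
\begin{equation}\label{eq:sdp}
\ell\ \geq\ N-\frac{c\,n}{M^3\log^6n}.
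\end{equation}
Equally spaced eigenvalues have $M=1$, and the Sturm--Liouville spectrum $\{1,4,\dots,n^2\}$ has $M\leq1+2H_n$. Independent samples from a bounded density on $[0,1]$ have $\E M=O(1)$. In these cases $\mathcal R_2^+$ is within a polylogarithmic factor of the optimal dimension, whereas $\mathcal R_1$ cannot go beyond order $\log n$. We prove \eqref{eq:sdp} in Section~\ref{sec:sdp} and \eqref{eq:main} in Section~\ref{sec:alg}.

\paragraph{Connection to message passing} The update in our algorithm has the divergence-free form used in orthogonal approximate message passing \cite{MaPing,XMY}. Randomized estimates of the divergence are also standard in that literature \cite{MMB}. Matrix sensing with orthogonally invariant priors has been analyzed asymptotically in terms of the limit of $\ell/n^2$ \cite{XMZK}. For distinct eigenvalues our question lies inside the window $N-\ell\leq n$, which such limits do not resolve. Our analysis instead uses non-asymptotic estimates that hold at every noise level, including that of the individual eigenvalue gaps.

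\section{Semidefinite Relaxations for Random Affine IEPs}\label{sec:sdp}

\subsection{From Gaussian Measurements to Random Subspaces}

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $G,G'$ denote independent standard Gaussian vectors of $\Sym^n$. We put $D=\diag(\alpha)$.

Write $\eig=X^\star+L$. The subspace $L$ is uniformly distributed among those of dimension $d$. Since our methods depend only on $\Lambda$ and $\eig$, we may take $L$ to be the range of a map $B:\R^d\to\Sym^n$ whose columns are independent copies of $G$. We use the standard concentration and Poincar\'e inequalities for Lipschitz functions of Gaussian vectors. We also use the following consequence of concentration and Gordon's comparison inequalities \cite{Gordon}.

\begin{theorem}[Gordon]\label{thm:gordon}
Let $p$ be a seminorm on $\Sym^n$ with $p\leq\beta\|\cdot\|$, and let $u>0$. With probability at least $1-2e^{-u^2/2}$, every unit vector $w\in\R^d$ satisfies $|p(Bw)-\E p(G)|\leq\beta(\sqrt d+u)$.
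\end{theorem}

The role of $\kappa$ comes from a standard dimension count; compare \cite{FNO}.

\begin{proposition}\label{prop:count}
If $d<\kappa$, then almost surely $X^\star$ is the only element of $\eig$ with spectrum $\Lambda$. If $d>\kappa$, then almost surely there is a continuum of such elements.
\end{proposition}

\begin{proof}
The matrices with spectrum $\Lambda$ form a manifold $\mathcal O\cong O(n)/\prod_iO(m_i)$ of dimension $N-\kappa$. Consider the tuples $(X,C_1,\dots,C_\ell)$ with $X\in\mathcal O\setminus\{X^\star\}$ and all $C_k\perp X-X^\star$. They form a manifold of dimension $N-\kappa+\ell(N-1)$. If $d<\kappa$ this is less than $\ell N$, so the projection onto $(C_1,\dots,C_\ell)$ has measure zero. If $d>\kappa$, the measurement map is almost surely surjective on the tangent space of $\mathcal O$ at $X^\star$. Then $\mathcal O\cap\eig$ is a manifold of dimension $d-\kappa$ near $X^\star$.
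\end{proof}

The logarithmic bound in \cite{CSC} is inherent to $\mathcal R_1$. Suppose that the eigenvalues are distinct and $\mathcal R_1$ is a singleton. Then $\eig$ meets $\mathrm{conv}(\mathcal O)$ only at $X^\star$, so some nonzero normal vector of $\mathrm{conv}(\mathcal O)$ at $X^\star$ is orthogonal to $L$. The normal cone is a cone of sorted diagonal matrices, with statistical dimension $H_n$ \cite{ALMT,CSC}. By \cite[Corollary~3.3]{CRPW}, the probability of this event tends to zero if $d\geq(1+\varepsilon)H_n$ for a fixed $\varepsilon>0$.

\subsection{An Inequality for the Strengthened Relaxation}

The relaxations of \cite{CSC} have variables $Z=(Z_1,\dots,Z_q)\in(\Sym^n)^q$ that stand for spectral projections. The set $\mathcal R_2^+(\Lambda,\eig)$ is derived from the equations
\begin{equation}\label{eq:system}
\sum_iZ_i=I,\qquad \Tr(Z_i)=m_i,\qquad \sum_i\lambda_iZ_i\in\eig,\qquad Z_iZ_j=\delta_{ij}Z_i .
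\end{equation}
It consists of the tuples $Z$ that satisfy the affine equations in \eqref{eq:system} and admit an operator $\mathfrak W\succeq0$ on $(\Sym^n)^q$ with two properties. First, $\mathfrak W(A)=\beta Z$ for each of the scalar affine equations $\ip AZ=\beta$. Second, the quadratic equations hold when each product of two entries of $Z$ is replaced by the corresponding entry of $\mathfrak W$.

It is convenient to regard $Z$ and $\mathfrak W$ as moments. The tuple $A=(I,\dots,I)/n$ satisfies $\mathfrak W(A)=Z$ and $\ip A{\mathfrak W(A)}=1$, so Cauchy--Schwarz gives $\mathfrak W\succeq Z\otimes Z$. Hence there is a Gaussian tuple $\mathbf Z$ with mean $Z$ and second moment $\mathfrak W$. By the first property, $\mathbf Z$ satisfies the affine equations almost surely. By the second, $\E\,\mathbf Z_i\mathbf Z_j=\delta_{ij}Z_i$. In particular $Z_i\succeq0$, a constraint that is listed separately in \cite{CSC}.

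Fix $\eig$ and such a tuple $\mathbf Z$; expectations in this subsection are over $\mathbf Z$. Choose the basis so that $X^\star=D$, and let $P_1,\dots,P_q$ be its spectral projections. Put
\[
\pi_{ai}=(Z_i)_{aa},\qquad y_{ai}=\lambda_i-\alpha_a,\qquad Y_f=\sum_if(\lambda_i)(\mathbf Z_i-P_i)\quad\text{for } f:\R\to\mathbb C .
\]
We write $Y$ for $Y_f$ when $f$ is the identity, so that $Y\in L$ almost surely. The weights $\pi_{ai}$ are nonnegative, with $\sum_i\pi_{ai}=1$ and $\sum_a\pi_{ai}=m_i$. Therefore
\begin{equation}\label{eq:balance}
\sum_{a,i}\pi_{ai}\big(f(\lambda_i)-f(\alpha_a)\big)=0 .
\end{equation}
Expanding the product and using $\E\,\mathbf Z_i\mathbf Z_j=\delta_{ij}Z_i$, we also have
\begin{equation}\label{eq:product}
\E(Y_fY_g)_{aa}=\sum_i\pi_{ai}\big(f(\lambda_i)-f(\alpha_a)\big)\big(g(\lambda_i)-g(\alpha_a)\big).
\end{equation}

Our next result bounds the displacement of spectral mass by a norm of $Y$ that discounts entries far from the diagonal. The proof combines a version of the Ward identity for resolvents with a weighted Cauchy--Schwarz inequality. It is in the spirit of the estimates for perturbed spectral projections in \cite{FLLS}.

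\begin{proposition}\label{prop:transport}
Suppose that $\alpha_1-\alpha_n\leq n$, and define
\[
T=\sum_{a,i}\pi_{ai}\frac{y_{ai}^2}{1+|y_{ai}|},\qquad Q=\sum_{a,b}\frac{\E Y_{ab}^2}{1+|\alpha_a-\alpha_b|}.
\]
Then $T\leq34^2\log^2(n+2)\,Q$.
\end{proposition}

\begin{proof}
Let $z=t+\mathrm i\rho$ with $t\in\R$ and $\rho\geq1$. For real $x,x'$ we have
\begin{equation}\label{eq:cauchy}
\int\frac{dt}{|x-z|^2}=\frac\pi\rho,\qquad
\int\frac{\rho\,dt}{|x-z|^2|x'-z|^2}=\frac{2\pi}{(x-x')^2+4\rho^2},\qquad
|x-z|+|x'-z|\geq\frac{1+|x-x'|}2 .
\end{equation}
Let $R=Y_f$ for $f(x)=(x-z)^{-1}$. This is a complex symmetric matrix, and \eqref{eq:product} gives
\[
\sum_{a,b}\frac{\E\,Y_{ab}R_{ab}}{\alpha_a-\bar z}=-\sum_{a,i}\frac{\pi_{ai}y_{ai}^2}{(\lambda_i-z)|\alpha_a-z|^2},
\qquad
\sum_b\E|R_{ab}|^2=\sum_i\frac{\pi_{ai}y_{ai}^2}{|\lambda_i-z|^2|\alpha_a-z|^2}.
\]
Take imaginary parts in the first identity and integrate over $t$. Cauchy--Schwarz with the weights $k_{ab}=|\alpha_a-z|+|\alpha_b-z|$ yields
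\[
2\pi\sum_{a,i}\frac{\pi_{ai}y_{ai}^2}{y_{ai}^2+4\rho^2}\leq\sqrt{I_1I_2},\qquad
I_1=\int\sum_{a,b}\frac{\E Y_{ab}^2}{k_{ab}|\alpha_a-z|^2}\,dt,\qquad
I_2=\int\sum_{a,b}k_{ab}\,\E|R_{ab}|^2\,dt .
\]
By \eqref{eq:cauchy}, $I_1\leq2\pi Q/\rho$. The symmetry of $R$, the second identity and \eqref{eq:cauchy} give
\[
I_2=2\sum_{a,i}\int\frac{\pi_{ai}y_{ai}^2\,dt}{|\alpha_a-z||\lambda_i-z|^2}
\leq4\sum_{a,i}\frac{\pi_{ai}y_{ai}^2}{1+|y_{ai}|}\int\Big(\frac1{|\lambda_i-z|^2}+\frac1{|\alpha_a-z||\lambda_i-z|}\Big)dt\leq\frac{8\pi T}\rho .
\]
Thus $\sum_{a,i}\pi_{ai}y_{ai}^2/(y_{ai}^2+4\rho^2)\leq2\sqrt{QT}/\rho$. We integrate this over $\rho\in[1,n+2]$. For $|y|\leq n$ that range contains $[1,2+|y|]$, on which $y^2+4\rho^2\leq17(1+|y|)^2$. It follows that $T/17\leq2\log(n+2)\sqrt{QT}$.
\end{proof}

\subsection{Exactness of the Strengthened Relaxation}

Every element of a random subspace of small dimension spreads its norm over all the matrix entries. Proposition~\ref{prop:transport} then makes the diagonal of $\E Y$ too small to be compatible with the prescribed sum of squared eigenvalues, unless $Y=0$.

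\begin{theorem}\label{thm:sdp}
There is an absolute constant $c_*>0$ with the following property. Let $q\geq2$ and $d_0=c_*n/(M^3\log^6n)$. If $\ell\geq N-d_0$, then with probability at least $1-8e^{-d_0}$ the set $\mathcal R_2^+(\Lambda,\eig)$ consists only of the tuple of spectral projections of $X^\star$.
\end{theorem}

\begin{proof}
By orthogonal invariance we take $X^\star=D$. Shifting $X^\star$ and $\eig$ by a multiple of $I$ and rescaling them changes neither $L$, $M$ nor $\mathcal R_2^+$. We may therefore assume that $\alpha_n=0$ and $\alpha_1=n$. Since $1\leq d\leq d_0$ and $c_*$ is small, $n$ is large. The constants $c,C$ below do not depend on $c_*$.

For $k\in\mathbb Z$, let $n_k$ count the indices with $\alpha_a\in[k,k+1)$, so that $\sum_kn_k^2\leq nM$. Let $\psi(x)=\max(1-|x|,0)$. Its integer translates sum to one, so the seminorm
\[
p(X)=\sum_{k\in\mathbb Z}\Big|\sum_a\psi(\alpha_a-k)X_{aa}\Big|
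\]
is at most $\sqrt n\,\|X\|$. We claim that with probability at least $1-8e^{-d_0}$, all $w\in\R^d$ satisfy
\begin{equation}\label{eq:four}
\begin{aligned}
\|Bw\|^2&\geq\tfrac N4\|w\|^2, &\qquad |\ip D{Bw}|&\leq Cn^{3/2}\sqrt{d_0}\,\|w\|,\\
\sum_{a,b}\frac{(Bw)_{ab}^2}{1+|\alpha_a-\alpha_b|}&\leq CnM\log n\,\|w\|^2, & p(Bw)&\geq\frac{cn}{\sqrt M}\|w\| .
\end{aligned}
\end{equation}
Each bound is an application of Theorem~\ref{thm:gordon} with $u=\sqrt{2d_0}$, so that $\sqrt d+u\leq3\sqrt{d_0}$. The first uses $\E\|G\|\geq\sqrt{N-1}$, and the second uses $\|D\|\leq n^{3/2}$. For the third we have $\beta=1$ and
\[
\sum_{a,b}\frac{\E G_{ab}^2}{1+|\alpha_a-\alpha_b|}\leq2\sum_{k,l=0}^n\frac{n_kn_l}{1+|k-l|}\leq CnM\log n .
\]
For the fourth, let $s_k=(\sum_a\psi(\alpha_a-k)^2)^{1/2}$. Then $\sum_ks_k^2\geq n/2$ and $\sum_ks_k^4\leq\sum_k(n_{k-1}+n_k)^2\leq4nM$. H\"older's inequality gives
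\[
\E p(G)=\sqrt{2/\pi}\sum_ks_k\geq\sqrt{2/\pi}\,\frac{(n/2)^{3/2}}{(4nM)^{1/2}}\geq\frac{n}{8\sqrt M}.
\]
This is at least twice the deviation $3\sqrt{nd_0}$ when $c_*$ is small, which proves the claim.

Fix $B$ satisfying \eqref{eq:four}, and take any $Z\in\mathcal R_2^+(\Lambda,\eig)$. Write the associated random matrix as $Y=B\mathbf w$, and let $\sigma^2=\E\|\mathbf w\|^2$. We have $(\E Y)_{aa}=\sum_i\pi_{ai}y_{ai}$. For a suitable choice of signs, the function $g=\sum_k\pm\psi(\cdot-k)$ satisfies $p(\E Y)=\sum_ag(\alpha_a)(\E Y)_{aa}$. This function is $2$-Lipschitz and bounded by one in absolute value. Applying \eqref{eq:balance} to an antiderivative $f$ of $g$, we obtain
\[
p(\E Y)=\sum_{a,i}\pi_{ai}\big[g(\alpha_a)y_{ai}-f(\lambda_i)+f(\alpha_a)\big]\leq\sum_{a,i}\pi_{ai}\min(y_{ai}^2,2|y_{ai}|)\leq3T .
\]
Proposition~\ref{prop:transport} and \eqref{eq:four} now give $\|\E\mathbf w\|\leq CM^{3/2}\log^3n\,\sigma^2$.

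On the other hand, \eqref{eq:product} and \eqref{eq:balance} for $f(x)=x^2$ show that $\E\|Y\|^2=\sum_{a,i}\pi_{ai}y_{ai}^2=-2\ip D{\E Y}$. Hence
\[
\tfrac N4\sigma^2\leq\E\|Y\|^2\leq Cn^{3/2}\sqrt{d_0}\,\|\E\mathbf w\|\leq C\sqrt{c_*}\,n^2\sigma^2 .
\]
For small $c_*$ this forces $\sigma=0$, and so $\pi_{ai}=0$ whenever $\alpha_a\neq\lambda_i$. Since $Z_i\succeq0$, it is supported on the diagonal block of $P_i$. Finally, $\sum_iZ_i=I$ gives $Z_i=P_i$.
\end{proof}

\section{Recovery for Arbitrary Spectra}\label{sec:alg}

We now remove both the crowding parameter and the logarithms by means of an iterative method. Section~\ref{sec:dyson} shows that changing the level of Gaussian noise added to $X^\star$ has a detectable effect on its eigenvalues, whatever the spectrum. Section~\ref{sec:stein} relates this effect to the direction of the error, and Section~\ref{sec:iteration} gives the algorithm.

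\subsection{Eigenvalues under Gaussian Noise}\label{sec:dyson}

Let $\mu(X)\in\R^n$ list the eigenvalues of $X$ in descending order. By the Hoffman--Wielandt inequality, $\mu$ is $1$-Lipschitz. We compare $\mu(D+\sqrt t\,G)$ with a deterministic curve.

Let $\Phi(x)=-\frac12\sum_{a<b}\log(x_a-x_b)$ on the chamber $\{x_1>\dots>x_n\}$, and let $\Phi=+\infty$ elsewhere. This function is convex and lower semicontinuous. The field $h=-\nabla\Phi$ satisfies
\begin{equation}\label{eq:h}
h_a(x)=\frac12\sum_{b\neq a}\frac1{x_a-x_b},\qquad \|h(x)\|^2=\frac12\sum_{a<b}\frac1{(x_a-x_b)^2}.
\end{equation}
The second identity is classical, and it holds because the cross terms cancel over each triple of indices. By the theory of convex gradient flows \cite[Th\'eor\`emes~3.1 and~3.2]{Brezis}, there is a unique continuous curve $x(t)$ with $x(0)=\alpha$ that lies in the chamber and solves $\dot x=h(x)$ for $t>0$. Moreover, $x(t)$ is a $1$-Lipschitz function of $\alpha$. We denote its speed by $\gamma(t)=\|h(x(t))\|$.

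\begin{proposition}\label{prop:flow}
For $0<s\leq t$ the following hold:
\begin{enumerate}
\item[(i)] $(t-s)\gamma(t)\leq\|x(t)-x(s)\|\leq(t-s)\gamma(s)$;
\item[(ii)] $\E\|\mu(D+\sqrt t\,G)-x(t)\|^2\leq nt$;
\item[(iii)] $\kappa\leq n+256\,t\gamma(t)^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The speed is nonincreasing because $\frac d{dt}\gamma^2=-2\ip h{\nabla^2\Phi\,h}\leq0$. This gives the upper bound. For $s\leq u\leq t$, convexity gives
\[
-\frac d{du}\,\frac12\|x(u)-x(t)\|^2\geq\Phi(x(u))-\Phi(x(t))=\int_u^t\gamma^2\geq(t-u)\gamma(t)^2 .
\]
Integrating over $u$ proves the lower bound.

(ii) By continuity in $\alpha$ we may assume that the $\alpha_a$ are distinct. The eigenvalues $\mu(t)$ of a standard Brownian motion in $\Sym^n$ started at $D$ then stay distinct. They solve Dyson's equation $d\mu=h(\mu)\,dt+d\beta$, with $\beta$ a standard Brownian motion in $\R^n$ \cite[Theorem~4.3.2]{AGZ}. By It\^o's formula and convexity, $\|\mu-x\|^2$ has drift $n+2\ip{\mu-x}{h(\mu)-h(x)}\leq n$. Localization and Fatou's lemma give the claim.

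(iii) Let $\mathcal B$ be the block of indices of an eigenvalue of multiplicity $m\geq2$. Let $\bar x$ be the mean of $x_a(t)$ over $a\in\mathcal B$. Then
\[
\frac d{dt}\sum_{a\in\mathcal B}(x_a-\bar x)^2=\binom m2+\sum_{b\notin\mathcal B}\sum_{a\in\mathcal B}\frac{x_a-\bar x}{x_a-x_b}\leq\binom m2,
\]
because $y\mapsto1/(y-x_b)$ decreases on the interval spanned by the block. Hence $\sum_{a\in\mathcal B}(x_a-\bar x)^2\leq\binom m2t$, and at least $(m+1)/2$ points of the block lie within $\sqrt{mt}$ of $\bar x$. These points determine $k\geq m/4$ consecutive gaps of total length at most $2\sqrt{mt}$. The inverse squares of these gaps sum to at least $k^3/(4mt)\geq m^2/(256t)$. By \eqref{eq:h},
\[
t\gamma(t)^2\geq\frac1{512}\sum_{i:\,m_i\geq2}m_i^2\geq\frac{\kappa-n}{256}.\qedhere
\]
\end{proof}

When the speed is large, the noise is visible in the drift of the eigenvalues. We show next that otherwise it is visible in their fluctuations. The argument is of Cram\'er--Rao type, as in variance bounds of Mermin--Wagner kind in statistical mechanics.

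\begin{proposition}\label{prop:fluct}
There is an absolute constant $c_0>0$ such that, if $t\gamma(t)^2\leq256n$, then
\[
\E\|\mu(D+\sqrt t\,G)-z\|\geq c_0\sqrt{nt}\qquad\text{for all }z\in\R^n .
\]
\end{proposition}

\begin{proof}
By scaling we take $t=1$, and we write $x=x(1)$. Let $W=UDU^T+G$, where $U$ is an independent Haar orthogonal matrix. Then $\mu=\mu(W)$ has the law of $\mu(D+G)$. The density $\varrho$ of $W$ is smooth and has Gaussian tails. The Hessian $\nabla^2\log\varrho=-\mathrm{Id}+\mathrm{Cov}(UDU^T\mid W)$ is bounded, and it is at least $-\mathrm{Id}$.

Let $\xi$ be a smooth vector field on $\Sym^n$ that is bounded along with its first two derivatives. Denote its Jacobian by $\xi'$, and put $\delta\xi=-\mathrm{div}\,\xi-\ip\xi{\nabla\log\varrho}$. Integration by parts gives $\E[f\,\delta\xi]=\E\ip{\nabla f}\xi$ for Lipschitz $f$, where all functions are evaluated at $W$. Integrating by parts twice gives the Bochner identity and its consequence
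\begin{equation}\label{eq:bochner}
\E(\delta\xi)^2=\E\big[\Tr(\xi'\circ\xi')-\ip\xi{\nabla^2\log\varrho\;\xi}\big]\leq\E\big[\Tr(\xi'\circ\xi')+\|\xi\|^2\big].
\end{equation}

Fix an index $a$. Let $\varphi(y)=(1+y^2)^{-1}$ and $\zeta=x_a+\mathrm i$, and take $\xi(W)=\varphi(W-x_aI)=\mathrm{Im}(W-\zeta I)^{-1}$. The operator $\xi'$ is self-adjoint, with eigenvalues $-\mathrm{Im}[(\mu_b-\zeta)^{-1}(\mu_{b'}-\zeta)^{-1}]$ for $b\leq b'$. Their squares are at most $\varphi(\mu_b-x_a)\varphi(\mu_{b'}-x_a)$. Thus \eqref{eq:bochner} implies
\[
\E(\delta\xi)^2\leq2\,\E\Big(\sum_b\varphi(\mu_b-x_a)\Big)^2 .
\]
Put $\epsilon_b^2=\E(\mu_b-x_b)^2$, so that $\sum_b\epsilon_b^2\leq n$ by Proposition~\ref{prop:flow}(ii). Gaussian concentration for $\mu_b(D+G)$ gives $\E(\mu_b-x_b)^4\leq C(1+\epsilon_b^2)^2$. We also have $\varphi(y+y')\leq2(1+y'^2)\varphi(y)$ for all real $y,y'$. Minkowski's inequality therefore yields
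\[
\E(\delta\xi)^2\leq CS_a^2,\qquad S_a=\sum_b(1+\epsilon_b^2)\,\varphi(x_b-x_a).
\]
Almost everywhere, $\nabla\mu_a$ is the projection onto the $a$th eigenvector of $W$. By Jensen's inequality, $\E[\mu_a\,\delta\xi]=\E\varphi(\mu_a-x_a)\geq(1+\epsilon_a^2)^{-1}$. Since $\E\,\delta\xi=0$, Cauchy--Schwarz gives
\begin{equation}\label{eq:var}
\mathrm{Var}(\mu_a)\geq c\,(1+\epsilon_a^2)^{-2}S_a^{-2}.
\end{equation}

Let $\mathcal I$ be the set of indices $a$ such that $\epsilon_a^2\leq4$ and either $a=n$ or $x_a-x_{a+1}\geq1/64$. The first condition excludes at most $n/4$ indices. By \eqref{eq:h} and the hypothesis, the second excludes at most $512n/64^2=n/8$. Hence $|\mathcal I|\geq n/2$. The points $x_a$ with $a\in\mathcal I$ are $1/64$-separated, so $\sum_{a\in\mathcal I}\varphi(y-x_a)\leq C$ for all $y$. Consequently $\sum_{a\in\mathcal I}S_a\leq Cn$, and \eqref{eq:var} together with Jensen's inequality gives
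\[
\E\|\mu-z\|^2\geq\sum_{a\in\mathcal I}\mathrm{Var}(\mu_a)\geq cn .
\]
By the Poincar\'e inequality, $(\E\|\mu-z\|)^2\geq cn-1$. In addition, $\sum_a\mu_a/\sqrt n$ is Gaussian with variance one, so $(\E\|\mu-z\|)^2\geq2/\pi$. These two bounds imply the claim.
\end{proof}

We combine the two regimes using the $1$-Lipschitz functions
\[
F_{u,s}(X)=\E\big\|\mu(X+\sqrt u\,G)-\mu(D+\sqrt s\,G')\big\|,
\]
which can be sampled knowing only $\Lambda$. Let $K=\max\{11,(13/c_0)^2\}$ and
\[
\mathcal T=\{(1,7,8),\ (1,K,K+1),\ (7,K,8)\}.
\]

\begin{proposition}\label{prop:growth}
For every spectrum and every $\theta\in[0,1]$, some $(u_1,u_2,s)\in\mathcal T$ satisfies
\[
|F_{u_2+\theta,s}(X^\star)-F_{u_1+\theta,s}(X^\star)|\geq\sqrt\kappa/257 .
\]
\end{proposition}

\begin{proof}
Write $\omega(t,s)=F_{t,s}(X^\star)=F_{t,s}(D)$. By Proposition~\ref{prop:flow}(ii), $\omega(t,s)$ differs from $\|x(t)-x(s)\|$ by at most $\sqrt{nt}+\sqrt{ns}$.

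Suppose first that for some $k\in\{7,K\}$ the time $t=k+\theta$ satisfies $A:=t\gamma(t)^2\geq256n$. By Proposition~\ref{prop:flow}(i),
\begin{align*}
\omega(1+\theta,k+1)-\omega(t,k+1)&\geq\|x(1+\theta)-x(t)\|-2\|x(t)-x(k+1)\|-4\sqrt{n(k+1)}\\
&\geq(k-3)\gamma(t)-4\sqrt{n(k+1)}\\
&\geq\sqrt{k+1}\,\big(\tfrac12\sqrt A-4\sqrt n\big)\ \geq\ \tfrac12\sqrt A .
\end{align*}
Proposition~\ref{prop:flow}(iii) gives $\kappa\leq257A$, so the triple $(1,k,k+1)$ has the required property.

Otherwise $t\gamma(t)^2<256n$ at both $t=7+\theta$ and $t=K+\theta$, and hence $\kappa\leq257^2n$. Proposition~\ref{prop:flow}(i) gives $\omega(7+\theta,8)\leq\gamma(7+\theta)+2\sqrt{8n}\leq12\sqrt n$. Proposition~\ref{prop:fluct}, applied conditionally on $G'$, gives $\omega(K+\theta,8)\geq c_0\sqrt{nK}\geq13\sqrt n$. The triple $(7,K,8)$ then has the required property.
\end{proof}

\subsection{A Tail Bound for Stein's Identity}\label{sec:stein}

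For a centered Gaussian vector $Y$ with covariance $\sigma^2\mathrm{Id}$, Stein's identity \cite{Stein} states that $\ip Y{\nabla\Psi(Y)}$ and $\sigma^2\Delta\Psi(Y)$ have the same mean, where $\Delta$ is the Laplacian. We need Gaussian tails for their difference, with no dependence on the dimension. We derive these from a standard gradient bound of reverse isoperimetric type; compare \cite{BL}.

\begin{proposition}\label{prop:stein}
Let $f:\Sym^n\to\R$ be $1$-Lipschitz, and let $f_u(X)=\E f(X+\sqrt u\,G)$. Let $\Psi$ be the average of $f_u$ over $u\in[u_1,u_2]$, and let $Y=\sigma G'$ with $0<\sigma^2\leq u_1$. Then for all $r>0$,
\[
\Prob\big(|\ip Y{\nabla\Psi(Y)}-\sigma^2\Delta\Psi(Y)|\geq\sigma r\big)\leq2e^{-r^2/4}.
\]
\end{proposition}

\begin{proof}
Put $S_u=\ip Y{\nabla f_u(Y)}-\sigma^2\Delta f_u(Y)$. We claim that for $u\geq\sigma^2$ and every Borel set $A$ with $\Prob(Y\in A)=p>0$,
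\begin{equation}\label{eq:steinclaim}
\E[S_u\mathbf 1_{Y\in A}]\leq2\sigma p\sqrt{\log(1/p)} .
\end{equation}
Replacing $f$ by $f_\varepsilon$ and letting $\varepsilon\to0$, we may assume that $f$ is smooth with bounded Hessian. Let $V=Y+\sqrt u\,G$, $t=\sigma^2+u$ and $\chi(V)=\Prob(Y\in A\mid V)$. Gaussian integration by parts in $G$ shows that $S_u=\E[\ip V{\nabla f(V)}-t\Delta f(V)\mid Y]$. Integrating by parts in $V$ then gives
\[
\E[S_u\mathbf 1_{Y\in A}]=t\,\E\ip{\nabla\chi(V)}{\nabla f(V)}\leq t\,\E\|\nabla\chi(V)\| .
\]
Now $\chi(v)$ is the probability of the event $E_v=\{\sigma^2v/t+\sigma\sqrt{u/t}\,G\in A\}$, so $\nabla\chi(v)=\frac\sigma{\sqrt{ut}}\E[G\mathbf 1_{E_v}]$. For a unit vector $\nu$ and $s>0$, Jensen's inequality gives $\exp(s\,\E[\ip\nu G\mid E_v])\leq e^{s^2/2}/\chi(v)$. Optimizing over $s$ and $\nu$, we find
\[
\|\nabla\chi\|\leq\frac\sigma{\sqrt{ut}}\,\chi\sqrt{2\log(1/\chi)} .
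\]
The function $\chi\mapsto\chi\sqrt{\log(1/\chi)}$ is concave on $[0,1]$. Since $\E\chi(V)=p$ and $t\leq2u$, this proves \eqref{eq:steinclaim}.

By linearity, \eqref{eq:steinclaim} also holds for the average $S$ of the $S_u$. Applying it to the event $\{S\geq\sigma r\}$ gives $r\leq2\sqrt{\log(1/p)}$, that is, $p\leq e^{-r^2/4}$. The lower tail follows on replacing $f$ by $-f$.
\end{proof}

\subsection{The Recovery Algorithm}\label{sec:iteration}

For $\tau=(u_1,u_2,s)\in\mathcal T$, let $\Psi_\tau$ be the average of $F_{u,s}$ over $u\in[u_1,u_2]$. The heat equation gives
\begin{equation}\label{eq:heat}
\Delta\Psi_\tau=\frac2{u_2-u_1}\,(F_{u_2,s}-F_{u_1,s}).
\end{equation}
Let $P_L$ be the orthogonal projection onto $L$. A \emph{stage at scale one} maps $X\in\eig$ to $X^+\in\eig$ as follows, using fresh randomness throughout.
\begin{enumerate}
\item Add to $X$ a uniformly random element of the ball of radius $\sqrt N/2$ in $L$. Call the result $X'$.
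\item For each $\tau=(u_1,u_2,s)\in\mathcal T$, draw $G,G'$, set $z=\mu(D+\sqrt s\,G')$, and compute
\[
b_\tau=\frac2{u_2-u_1}\Big(\|\mu(X'+\sqrt{u_2}\,G)-z\|-\|\mu(X'+\sqrt{u_1}\,G)-z\|\Big).
\]
\item For each $\tau$, let $g_\tau$ be the average of $N$ independent copies of the matrix $\sum_ay_av_av_a^T$. For each copy, draw $G,G'$ and a uniform $u\in[u_1,u_2]$. The $v_a$ are the ordered unit eigenvectors of $X'+\sqrt u\,G$, and $y$ is the unit vector along $\mu(X'+\sqrt u\,G)-\mu(D+\sqrt s\,G')$.
\item Choose $\tau$ with the largest $|b_\tau|$, and return $X^+=X'-(N/b_\tau)\,P_Lg_\tau$. If $b_\tau=0$, return $X'$.
\end{enumerate}
A \emph{stage at scale $r$} divides $X$, $D$ and $\eig$ by $r$, performs these steps, and multiplies the result by $r$. The algorithm starts from the element $X_0$ of $\eig$ of least norm, which already equals $X^\star$ if $\alpha=0$. Otherwise it obtains $X_{j+1}$ from $X_j$ by a stage at scale $r_j=5\cdot2^{-j}\|\alpha\|/\sqrt N$.

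We count operations in real arithmetic, with random sampling and symmetric eigendecomposition as primitives. Computing $P_L$ and $X_0$ takes $O(n^6)$ operations. Each stage takes $O(n^2)$ eigendecompositions of $n\times n$ matrices and $O(n^5)$ further operations.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $X^\star\in\Sym^n$ be arbitrary, and suppose that $\ell\geq N-c\kappa$. Then for every $J\geq1$,
\[
\|X_J-X^\star\|\leq2^{1-J}\|X^\star\|
\]
with probability at least $1-CJe^{-c\kappa}$ over the measurements and the randomness of the algorithm.
\end{theorem}

\begin{proof}
Set $c_1=1/(257K)$ and $\eta=c_1/200$, and suppose that $1\leq d\leq\eta^2\kappa/16$. In particular $\eta\sqrt\kappa\geq4$. Apply Theorem~\ref{thm:gordon} to $\|\cdot\|$ with $u=\eta\sqrt\kappa$. Outside an event of probability $2e^{-\eta^2\kappa/2}$, the singular values of $B$ lie within $3\eta\sqrt N$ of $\sqrt N$, and therefore
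\begin{equation}\label{eq:isometry}
\|N(B^TB)^{-1}-\mathrm{Id}\|_{\mathrm{op}}\leq1/20 .
\end{equation}
Write $X_j=X^\star+Bw_j$. Since $X_0-X^\star=-P_LX^\star$, the bound \eqref{eq:isometry} implies $\|w_0\|\leq r_0/4$. It also shows that $\|w_J\|\leq r_J/4$ implies the stated conclusion. It thus suffices to prove, for each $j$, that
\begin{equation}\label{eq:stage}
\Prob\big(\eqref{eq:isometry}\text{ holds},\ \|w_j\|\leq r_j/4,\ \|w_{j+1}\|>r_j/8\big)\leq Ce^{-c\kappa}.
\end{equation}
The scale $r_j$ is deterministic and rescaling preserves $\kappa$, so we may assume that $r_j=1$.

\emph{A fixed point.} For $0<\|w\|\leq1$, call the pair $(B,w)$ \emph{good} if, at the point $X^\star+Bw$,
\begin{equation}\label{eq:good}
\max_\tau|\Delta\Psi_\tau|\geq c_1\sqrt\kappa
\qquad\text{and}\qquad
\max_\tau\|B^T\nabla\Psi_\tau-(\Delta\Psi_\tau)\,w\|\leq3\eta\sqrt\kappa .
\end{equation}
Fix a deterministic $w$ and let $\sigma=\|w\|$, so that $Y=Bw$ has the law of $\sigma G$. We have $\E F_{u,s}(X^\star+Y)=F_{u+\sigma^2,s}(X^\star)$. By \eqref{eq:heat} and Proposition~\ref{prop:growth}, some $\tau$ satisfies $|\E\,\Delta\Psi_\tau(X^\star+Y)|\geq2c_1\sqrt\kappa$. The function $\Delta\Psi_\tau$ is $1$-Lipschitz because $u_2-u_1\geq4$. The first condition in \eqref{eq:good} therefore fails with probability at most $2e^{-c_1^2\kappa/2}$.

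For the second condition, the component of $B^T\nabla\Psi_\tau-(\Delta\Psi_\tau)w$ along $w/\sigma$ equals
\[
\sigma^{-1}\big(\ip Y{\nabla\Psi_\tau}-\sigma^2\Delta\Psi_\tau\big).
\]
By Proposition~\ref{prop:stein} with $f=F_{0,s}(X^\star+\cdot)$, its absolute value exceeds $\eta\sqrt\kappa$ with probability at most $2e^{-\eta^2\kappa/4}$. The restriction of $B$ to $w^\perp$ is independent of $Y$. Given $Y$, the component in $w^\perp$ is thus a standard Gaussian vector multiplied by $\|\nabla\Psi_\tau\|\leq1$. Its norm exceeds $\sqrt d+\eta\sqrt\kappa\leq2\eta\sqrt\kappa$ with probability at most $e^{-\eta^2\kappa/2}$. In total,
\begin{equation}\label{eq:fixed}
\Prob\big((B,w)\text{ is not good}\big)\leq11e^{-\eta^2\kappa/4}.
\end{equation}

\emph{The actual iterate.} The vector $w_j$ depends on $B$, and Step~1 is there to control this dependence. Write $X'=X^\star+Bw'$. Condition on $B$ and $w_j$, where $B$ satisfies \eqref{eq:isometry} and $\|w_j\|\leq1/4$. Then $w'$ is uniform on an ellipsoid centered at $w_j$ with semiaxes in $[1/3,3/4]$. Hence $w'$ lies in the unit ball of $\R^d$, and its density is at most $3^d$ times the uniform density on that ball. By Fubini's theorem and \eqref{eq:fixed},
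\[
\Prob\big(\eqref{eq:isometry}\text{ holds},\ \|w_j\|\leq1/4,\ (B,w')\text{ is not good}\big)\leq3^d\cdot11e^{-\eta^2\kappa/4}\leq11e^{-\eta^2\kappa/8}.
\]

\emph{The sampling errors.} Condition on everything up to and including Step~1. By \eqref{eq:heat}, $b_\tau$ has mean $\Delta\Psi_\tau(X')$, and it is a $C$-Lipschitz function of $(G,G')$. Each matrix averaged in Step~3 has norm one. It is almost surely the gradient at $X'$ of $X\mapsto\|\mu(X+\sqrt u\,G)-\mu(D+\sqrt s\,G')\|$, so its mean is $\nabla\Psi_\tau(X')$. Thus $\E\|g_\tau-\nabla\Psi_\tau(X')\|\leq1/\sqrt N$. By the bounded differences inequality, this norm exceeds $(1+r)/\sqrt N$ with probability at most $e^{-r^2/2}$. We take $r=\eta\sqrt\kappa/4\geq1$. Outside an event of probability $Ce^{-c\kappa}$, all three triples then satisfy
\begin{equation}\label{eq:sampling}
|b_\tau-\Delta\Psi_\tau(X')|\leq\eta\sqrt\kappa,\qquad \|g_\tau-\nabla\Psi_\tau(X')\|\leq\frac{\eta\sqrt\kappa}{2\sqrt N}.
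\end{equation}

\emph{The contraction.} Suppose that \eqref{eq:isometry} and \eqref{eq:sampling} hold and that $(B,w')$ is good. Since $\|B\|_{\mathrm{op}}\leq2\sqrt N$, the triple chosen in Step~4 satisfies
\[
\|B^Tg_\tau-b_\tau w'\|\leq5\eta\sqrt\kappa,\qquad |b_\tau|\geq(c_1-\eta)\sqrt\kappa\geq100\eta\sqrt\kappa .
\]
Hence $B^Tg_\tau/b_\tau=w'+\epsilon$ with $\|\epsilon\|\leq1/20$. Using $P_L=B(B^TB)^{-1}B^T$, we conclude that
\[
\|w_{j+1}\|=\big\|w'-N(B^TB)^{-1}(w'+\epsilon)\big\|\leq\frac1{20}+\frac{21}{20}\cdot\frac1{20}<\frac18 .
\]
This proves \eqref{eq:stage}, and a union bound over $j<J$ completes the proof.
\end{proof}

Relative accuracy $\varepsilon$ therefore takes $O(\log(1/\varepsilon))$ stages. Neither the number of stages nor the failure probability depends on the eigenvalue gaps.

\section{Conclusions}

For every spectrum, the largest dimension at which the random affine IEP can be solved in polynomial time has the same order, $\kappa$, as the largest dimension at which its solution is unique. For spectra that are not too crowded, the single relaxation $\mathcal R_2^+$ comes within a polylogarithmic factor of this dimension.

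Several questions remain. The constant in Theorem~\ref{thm:main} is small, and we do not know whether efficient recovery is possible up to $d=(1-o(1))\kappa$. Our optimality statement concerns $d$. If one eigenvalue has multiplicity close to $n$, then low-rank recovery methods need far fewer measurements than \eqref{eq:main} asks for \cite{CRPW}. Finally, the algorithm of Section~\ref{sec:alg} is not a convex relaxation and produces no infeasibility certificates. It would be useful to know whether the factors $M^3$ and $\log^6n$ in Theorem~\ref{thm:sdp} can be removed, either for $\mathcal R_2^+$ or for a relaxation of some higher fixed degree.

\end{document}
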